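# Complexity of Halpern and Pearl's Original Actual Cause under Bounds on Parents, Children, and Non-Binary Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter and Lukasiewicz proved that deciding actual causes in recursive causal models, under Halpern and Pearl's original definition, is $\Sigma_2^P$-complete in general and NP-complete for binary models. We strengthen both results. We show that a single ternary variable yields $\Sigma_2^P$-hardness, even if the effect is a primitive event and every variable has at most three parents and two children. On the other hand, for primitive effects and at most two parents per variable, the problem is in NP whenever only logarithmically many variables are non-binary or have a non-binary parent. The logarithmic bound is optimal under the nondeterministic exponential time hypothesis. For domains of bounded size, we then determine the complexity under every combination of constant or absent bounds on the numbers of parents, children, and non-binary variables, both for primitive and for arbitrary effects.

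**Keywords:** Causal model, weak cause, actual cause, non-binary variable, bounded degree, complexity, polynomial hierarchy.

## 1 Introduction

Structural models [12] describe a situation by variables and by equations that compute each variable from its parents. In this framework, Halpern and Pearl [10] defined when an event $X=x$ is an actual cause of an event $\phi$. Informally, there must be a contingency under which changing $X$ makes $\phi$ false, while restoring $X$ makes $\phi$ true again, no matter which of the remaining variables are reset to their actual values.

Eiter and Lukasiewicz [6] showed that deciding this condition is $\Sigma_2^P$-complete. They also showed that the quantification over resets can be eliminated in binary models, where the problem is NP-complete. The following example shows what a third value adds.

**Example 1.1 (heater)** A heater has a power switch $C$ and a boost switch $X$. Its level is $S=C\cdot(1+X)$, and an alarm $Y$ rings iff $S=2$. Both switches are in fact off. Under the contingency $C=1$, turning on the boost triggers the alarm. The level is then $0$ in the actual situation, $2$ in the counterfactual one, and $1$ once $X$ is restored. A binary variable must agree in two of these three situations, and the NP upper bound rests on this.

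A wide gap lies between the two results of [6]. The hardness proof uses unboundedly many ternary variables and unboundedly many children per variable. It also needs either unboundedly many parents or a compound event $\phi$, because a whole formula is stored in one equation or in $\phi$. One cannot simply break this formula into gates, since a contingency may override any gate. The later results that we know of [2, 3, 5, 7, 9] do not determine where in this gap the complexity rises. Our contributions are the following.

- We give a new characterization of weak causes in arbitrary recursive models, in which only certain *critical* variables need to be reset. Binary models have no critical variables. For primitive events, we obtain membership in NP also for models with at most two parents per variable in which logarithmically many variables are non-binary or have a non-binary parent.

- We prove $\Sigma_2^P$-hardness with a bounded number of parents and a primitive event at the same time. One ternary variable suffices, either with three parents and two children per variable, or with two parents and no bound on the children. With unboundedly many ternary variables, two parents and two children suffice.

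- For domains of bounded size, we classify the problem under all constant or absent bounds on parents, children, and non-binary variables (Tables 1 and 2). It follows that no bound in the three hardness results can be tightened, unless $\mathrm{NP}=\Sigma_2^P$.

Section 2 fixes the notation, and Section 3 presents the characterization. Sections 4 and 5 treat primitive and arbitrary events, respectively. Section 6 discusses the results and related work. The longer verifications are in Appendices A–C.

## 2 Preliminaries

### 2.1 Causal models

A *causal model* $M=(U,V,F)$ has finite sets $U$ and $V$ of exogenous and endogenous variables. Each variable $Q$ has a finite domain $D(Q)$, and each $Q\in V$ has an equation $F_Q$ that computes its value from those of its parents. All our models are *recursive*, that is, the parent relation is acyclic.

We always work under a given context $u\in D(U)$, so the exogenous variables are constants. From now on, *variable*, *parent*, and *child* refer to $V$ only. A *root* is a variable without parents. A variable is *binary* if it has at most two values, and *ternary* if it has three.

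A *world* is obtained by setting some variables to constants and evaluating the others by their equations. The *actual world* $a$ is the one in which nothing is set. We use two evident facts throughout. First, setting a variable to the value it already has does not change a world. Second, if a variable obeys its equation in two worlds and differs between them, then so does one of its parents differ between them.

### 2.2 Weak and actual causes

A *primitive event* has the form $Y=y$ with $Y\in V$. An *event* is a Boolean combination of primitive events.

Let $X\subseteq V$, let $x\in D(X)$, and let $\phi$ be an event. A *candidate* is a triple $(W,w,\overline x)$ with $W\subseteq V\setminus X$, $w\in D(W)$, and $\overline x\in D(X)$. We write $Z=V\setminus(X\cup W)$. A candidate determines the following worlds:

- the *counterfactual world* $c$, in which $X$ is set to $\overline x$ and $W$ to $w$;
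- for each $\hat Z\subseteq Z$, the *test world* $b_{\hat Z}$, in which $X$ is set to $x$, $W$ is set to $w$, and each $Q\in\hat Z$ is *reset* to $a(Q)$. We write $b$ for $b_\emptyset$.

Following [10, 6], $X=x$ is a *weak cause* of $\phi$ under $u$ if the following hold:

**AC1.** $X=x$ and $\phi$ are true in $a$.

**AC2.** For some candidate, (a) $\phi$ is false in $c$, and (b) $\phi$ is true in every test world.

Such a candidate is a *witness*. A weak cause is an *actual cause* if no restriction of it to a proper subset of $X$ is a weak cause. We use the following known results.

**Theorem 2.1 ([6], Theorems 4.4 and 4.6, Corollary 4.9)** *(a) $X=x$ is an actual cause of $\phi$ under $u$ iff it is a weak cause and $X$ is a singleton. (b) Deciding weak or actual causes is in $\Sigma_2^P$, and in* NP *if all variables are binary.*

### 2.3 Restricted classes of models

As in [6], domains and parents are listed explicitly, and equations are given in a form that can be evaluated in polynomial time, for example as circuits.

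We fix a constant $d\ge3$. For $k,l\in\{1,2,\dots,\infty\}$ and $t\in\{0,1,\dots,\infty\}$, let $\mathcal M(k,l,t)$ be the class of models in which

- every variable has at most $d$ values, at most $k$ parents, and at most $l$ children, and
- at most $t$ variables are non-binary.

The value $\infty$ means that no bound is imposed. The bound $d$ is needed only for membership in P.

In all our reductions, $U$ consists of one unused variable, every root has the constant equation $0$, and domains are $\{0,1\}$ unless stated otherwise. We write $[\chi]\in\{0,1\}$ for the truth value of a condition $\chi$.

### 2.4 Complexity classes

Hardness refers to polynomial-time many-one reductions. We use the $\Sigma_2^P$-complete problem [13] of deciding the truth of
$$\Phi=\exists A_1\dots A_m\,\forall B_1\dots B_n\ \neg\psi ,\tag{1}$$
where $\psi$ is in CNF. We assume that $n\ge1$, and that $\psi$ has at least one clause and no empty clause.

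The *nondeterministic exponential time hypothesis* (NETH; cf. [4]) states that, for some $\varepsilon>0$, unsatisfiability of 3CNF formulas with $n$ atoms cannot be decided in nondeterministic time $O(2^{\varepsilon n})$. It is used only in Theorem 4.4.

## 3 Critical Variables

In this section, we restrict the resets that have to be examined in AC2(b).

### 3.1 Definitions

A variable is *regular* if it is binary and has at most two parents, all of them binary. Otherwise it is *irregular*. Given an event $\phi$, a variable is

- *marked* if it is non-binary, or is a parent of an irregular variable, or occurs in $\phi$ while $\phi$ is not primitive;
- *exposed* if it is non-binary or is a descendant of a non-binary variable;
- *critical* if it is both marked and exposed.

**Example 3.1 (heater continued)** Let $\phi$ be $Y=0$. The variables $S$ and $Y$ are irregular and exposed, and $X$, $C$, and $S$ are marked. Hence only $S$ is critical.

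### 3.2 Results

We first record two properties of largest witnesses. The idea of moving variables into $W$ comes from the proof of Theorem 4.5 in [6].

**Lemma 3.2** *Let $(W,w,\overline x)$ be a witness with $|W|$ maximum, and let $Q\in Z$. Then (i) $c(Q)\ne a(Q)$, and (ii) $b_{\hat Z}(Q)\neq c(Q)$ for some $\hat Z\subseteq Z\setminus\{Q\}$.*

**Proof.** Add $Q$ to $W$ with the value $c(Q)$. This leaves $c$ unchanged. If (i) fails, then the new test world for $\hat Z$ is the old world $b_{\hat Z\cup\{Q\}}$. If (ii) fails, then it is the old world $b_{\hat Z}$. In both cases we obtain a larger witness. $\Box$

The next theorem is our characterization. Its key point is that property (i) forces every regular variable in $Z$ to behave monotonically in the test worlds, whatever its equation is.

**Theorem 3.3** *Let $M$ be a recursive causal model, $X\subseteq V$, $x\in D(X)$, and $\phi$ an event. Then $X=x$ is a weak cause of $\phi$ under $u$ iff AC1 holds and some candidate satisfies the following:*

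- *(a) $\phi$ is false in $c$;*
- *(b) $\phi$ is true in $b_{\hat Z}$ for every set $\hat Z\subseteq Z$ of critical variables;*
- *(c) $c(Q)\neq a(Q)$ for every $Q\in Z$;*
- *(d) $b(Q)=a(Q)$ for every $Q\in Z$ that is not exposed.*

The proof is in Appendix A. In a binary model, no variable is exposed, and we recover the characterization in Theorem 4.5 of [6], with (c) as an additional normalization.

**Corollary 3.4** *Weak and actual causes can be decided in nondeterministic time $2^\kappa\cdot p$, where $\kappa$ is the number of critical variables and $p$ is polynomial in the input size. In particular, for primitive events, both problems are in* NP

- *(a) for models with a bounded number of parents per variable and $O(\log|V|)$ irregular variables, and*
- *(b) for $\mathcal M(2,l,t)$ with $l,t<\infty$.*

**Proof.** Check AC1, guess a candidate, and verify the four conditions of Theorem 3.3. For actual causes, also check that $X$ is a singleton.

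Suppose that $\phi$ is primitive, that there are $s$ irregular variables, and that each has at most $k$ parents. Then $\kappa\le(k+1)s$, which gives (a). In $\mathcal M(2,l,t)$, every irregular variable is non-binary or a child of a non-binary variable. Thus $s\le t(l+1)$, which gives (b). $\Box$

## 4 Causes of Primitive Events

Table 1 displays our results for primitive events. The bold entries are the three minimal $\Sigma_2^P$-hard cases and the new NP case. For comparison, the reduction for primitive events in [6] requires $k=l=t=\infty$.

**Table 1: Complexity of Actual Causes of Primitive Events in $\mathcal M(k,l,t)$**

| Parents | Children | $t=0$ | $1\le t<\infty$ | $t=\infty$ |
|---|---|---|---|---|
| $k=1$ | any $l$ | in P | in P | in P |
| $2\le k<\infty$ | $l=1$ | in P | in P | in P |
| $k=\infty$ | $l=1$ | NP-complete | NP-complete | NP-complete |
| $k=2$ | $2\le l<\infty$ | NP-complete | **NP-complete** | **$\Sigma_2^P$-complete** |
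| $k=2$ | $l=\infty$ | NP-complete | **$\Sigma_2^P$-complete** | $\Sigma_2^P$-complete |
| $3\le k\le\infty$ | $2\le l\le\infty$ | NP-complete | **$\Sigma_2^P$-complete** | $\Sigma_2^P$-complete |

Our main hardness result follows. Its three cases are proved by one construction, which is built so that a contingency gains nothing by overriding gates.

**Theorem 4.1** *Deciding whether $X=x$ is a weak (resp., an actual) cause of a primitive event is $\Sigma_2^P$-complete for each of the classes*
$$\text{(I) }\ \mathcal M(2,\infty,1),\qquad \text{(II) }\ \mathcal M(3,2,1),\qquad \text{(III) }\ \mathcal M(2,2,\infty).$$
*Hardness already holds for singletons $X$ and domains with at most three values.*

**Proof.** Membership holds by Theorem 2.1. For hardness, let $\Phi$ be as in (1). We build a model from the following parts.

*Head.* There are two roots $X$ and $C$, and a variable $S=C\cdot(1+X)$ with domain $\{0,1,2\}$.

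*Control chain.* Let $q=2m+4n+2$. The variables $H_0,\dots,H_q$ are binary in cases (I) and (II), and have the domain $\{0,*,1\}$ in case (III). Their equations are $H_j=H_{j-1}$ for $j\geq1$, and
$$H_0=\begin{cases}C&\text{if }S\ne1,\\ 0&\text{if }S=1,\text{ in cases (I) and (II)},\\ *&\text{if }S=1,\text{ in case (III)}.\end{cases}$$
We abbreviate $[H_j=1]$ by $h_j$.

*Switches.* A *switch* $Q$ is a binary variable with a distinguished parent $P$ and an assigned chain variable $H_j$. It has a *state*, which is determined by further parents as follows.

- In case (I), the further parent is $S$. The switch is *active* if $S=1$, and *transparent* otherwise.
- In case (II), the further parents are $H_j$ and a private root $C_Q$. The switch is *off* if $C_Q=0$. Otherwise, it is *active* if $H_j=0$, and *transparent* if $H_j=1$.
- In case (III), the further parent is $H_j$. The switch is *off*, *active*, or *transparent* if $H_j$ is $0$, $*$, or $1$, respectively.

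The equation of $Q$ gives $0$ if $Q$ is off, and $P$ if $Q$ is transparent. If $Q$ is active, it gives $1$ for a *free* switch and $\neg P$ for a *negating* switch.

*Spine.* The spine is the following sequence of variables, where $P$ always denotes the preceding spine variable:

1. $L=[S=1]\vee([S=2]\wedge h_q)$.
2. For $i=1,\dots,m$, the variable $E_i=E_i^+\vee E_i^-$. Here $E_i^+=P\wedge A_i^+$ and $E_i^-=P\wedge A_i^-$ are auxiliary variables, and $A_i^+$ and $A_i^-$ are roots.
3. For $i=1,\dots,n$, a free switch $B_i^+$, followed by a negating switch $B_i^-$.
4. For each *watched* variable $Q$ (defined below), a *check* with the equation $P\wedge Q$.
5. A last check $J=P\wedge h_{q-1}$.
6. A free switch $K$.

The *carriers* of the literals $A_i,\neg A_i,B_i,\neg B_i$ are $A_i^+,A_i^-,B_i^+,B_i^-$, respectively. We denote the carrier of a literal $\lambda$ by $I_\lambda$. We assign $H_0$ to $K$, and we assign $H_1,\dots,H_{q-2}$ bijectively to the other $2n$ switches and the $2m+2n$ literals.

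*Formula part.* For each literal $\lambda$ with assigned variable $H_j$, let $T_\lambda=I_\lambda\vee h_j$. Take a circuit $\Gamma$ with inputs $T_\lambda$ and output $R$ that computes $\psi$ from the truth values of the literals, using copy gates and two-input AND and OR gates. Its gates are variables of the model. By inserting copy gates, we ensure that within $\Gamma$ every variable has at most two children, every parent of an OR gate has exactly one child, and $R$ has none. The *watched* variables are $R$ and the parents of the OR gates of $\Gamma$. (The $T_\lambda$ count as inputs of $\Gamma$, not as gates.) Finally, let
$$G=R\vee h_q,\qquad Y=K\wedge G .$$

The model has polynomial size. It is recursive, since it can be evaluated in the following order: roots, $S$, control chain, items 1–3, $\Gamma$, items 4–6, $G$, $Y$.

Only the switches in case (II) have more than two parents, and they have three. Only $S$ in case (I) has more than two children. In particular, each $H_j$ with $j<q$ has at most one child besides $H_{j+1}$, the children of $H_q$ are $L$ and $G$, and each watched variable has one child besides its check. The only non-binary variables are $S$ and, in case (III), the $H_j$. So the model belongs to the stated class.

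All actual values are $0$. Hence AC1 holds for $X=0$ and the event $Y=0$. In Appendix B, we prove that AC2 holds iff $\Phi$ is true. Informally, a witness must distinguish $S=2$ from $S=0$ at $Y$, and only the spine can transmit this difference. So the spine lies outside $W$, and its checks prevent any watched variable from being fixed to $0$. When $S=1$, resetting free switches generates all assignments to $B_1,\dots,B_n$, and $\Gamma$ evaluates $\psi$ on them. $\Box$

The next theorem supplies the remaining entries. The polynomial bound in (a) is essentially the result on causal trees in [7]. Part (b) uses the idea behind the NP-hardness of finding paths that avoid forbidden pairs [8].

**Theorem 4.2** *Consider deciding actual causes of primitive events in $\mathcal M(k,l,t)$.*

- *(a) If $k=1$ or $l=1$, then the problem is in* NP*. If moreover $k<\infty$, then it is in* P.
- *(b) The problem is* NP*-hard for $\mathcal M(\infty,1,0)$ and for $\mathcal M(2,2,0)$.*

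**Corollary 4.3** *The complexity of deciding actual causes of primitive events in $\mathcal M(k,l,t)$ is as shown in Table 1. The last three rows also hold for weak causes.*

**Proof.** The first three rows follow from Theorem 4.2. In the last three rows, NP-hardness follows from Theorem 4.2(b), whose instances have singletons $X$. Membership in NP follows from Theorem 2.1 and Corollary 3.4(b). Every remaining class contains one of the classes of Theorem 4.1, and membership in $\Sigma_2^P$ holds by Theorem 2.1. $\Box$

Finally, the logarithmic bound in Corollary 3.4(a) cannot be relaxed under NETH.

**Theorem 4.4** *Assume NETH, and let $g(N)/\log N\to\infty$. Then deciding actual causes of primitive events is not in* NP *for the models in $\mathcal M(2,\infty,1)$ with at most $g(|V|)$ irregular variables.*

**Proof.** Let $\psi$ be a 3CNF formula with $n$ atoms and no repeated clauses. Apply case (I) of the construction with $m=0$. The model has size polynomial in $n$, and $X=0$ is an actual cause of $Y=0$ iff $\psi$ is unsatisfiable. There are $2n+4$ irregular variables, namely $S$, $H_0$, $L$, and the switches.

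Fix $\delta>0$, and add isolated roots until there are $N=\lceil2^{\delta n}\rceil$ variables. For large $n$, this is possible and $g(N)\ge2n+4$. An NP algorithm would thus decide unsatisfiability in nondeterministic time $O(N^e)$, with $e$ independent of $\delta$. As $\delta$ is arbitrary, this contradicts NETH. $\Box$

## 5 Causes of Arbitrary Events

A compound event can inspect many variables at once, and it cannot be overridden by a contingency. The boundary therefore lies elsewhere, as Table 2 shows. Here the reduction in [6] covers $\mathcal M(2,\infty,\infty)$.

**Table 2: Complexity of Actual Causes of Arbitrary Events in $\mathcal M(k,l,t)$**

| Parents | Children | $t=0$ | $1\le t<\infty$ | $t=\infty$ |
|---|---|---|---|---|
| $k=1$ | any $l$ | NP-complete | NP-complete | NP-complete |
| $2\le k\le\infty$ | $l=1$ | NP-complete | NP-complete | $\Sigma_2^P$-complete |
| $2\le k\le\infty$ | $2\le l\le\infty$ | NP-complete | $\Sigma_2^P$-complete | $\Sigma_2^P$-complete |

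The new upper bounds hold because a largest witness has only polynomially many distinct test worlds. The lower bounds use the event itself to keep variables out of $W$. The proof is in Appendix C.

**Theorem 5.1** *Deciding actual causes of arbitrary events in $\mathcal M(k,l,t)$ is* NP*-complete if $t=0$, or $k=1$, or both $l=1$ and $t<\infty$. In all other cases, it is $\Sigma_2^P$-complete.*

## 6 Discussion and Conclusion

### 6.1 Summary

We have located the step from NP to $\Sigma_2^P$ for the original definition of actual cause in terms of three parameters of a recursive model. For primitive events and $k,l\ge2$, one ternary variable causes this step, unless $k=2$ and $l<\infty$. In that case, any fixed number of non-binary variables leaves the problem in NP.

### 6.2 Related work

The closest work is that of Eiter and Lukasiewicz [6]. Theorem 4.1 strengthens their Theorem 4.4 and Corollary 4.10, while Theorem 3.3 and Corollary 3.4 extend their Theorem 4.5 and the upper bound in their Theorem 4.6. We took from them the enlargement of $W$, the encoding of universal quantifiers by resets, and the use of a variable that has three different values in $a$, $b$, and $c$. Their subsequent paper [7] gives polynomial algorithms for causal trees and for width-bounded decomposable graphs. The proof of Theorem 4.2(a) follows its method of propagating sets of values along a path.

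Other results concern different notions. For the updated definition [11], Aleksandrowicz et al. [2] proved $\mathrm D_2^P$-completeness, and $\Sigma_2^P$-completeness for singleton causes, even in binary models. That definition also quantifies over subsets of $W$, and their hardness for binary models does not transfer to the original definition unless $\mathrm{NP}=\Sigma_2^P$. Halpern [9] proved $\mathrm D^P$-completeness for his modified definition. Chockler and Halpern [5] determined the complexity of responsibility and blame, distinguishing binary from general models.

Alechina et al. [1] and Caltais et al. [3] study binary models with monotone equations. For fault trees, the latter characterize causes under the original definition by paths and prove NP-completeness. In Theorem 3.3, monotonicity is derived from the choice of the witness, and the equations are arbitrary.

### 6.3 Applications of results

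In the NP cases, a causal query can be translated into one SAT instance of polynomial size. Theorem 3.3 indicates how: it suffices to encode the counterfactual world and one test world for each set of critical variables. In the $\Sigma_2^P$-complete cases, no polynomial-time translation into SAT exists unless the polynomial hierarchy collapses to NP.

### 6.4 Open issues

Our classification concerns the original definition only. For weak causes with several conjuncts, we have not classified the cases $k=1$ and $l=1$. It would also be interesting to know whether Theorem 4.1 holds for planar causal graphs, where crossings would have to be protected against contingencies.

## A Appendix: Proofs for Section 3

**Proof of Theorem 3.3.** We use the following observation.

$(*)$ Let $V'\subseteq V$ be closed under parents, and suppose that $b(Q)=a(Q)$ for all $Q\in V'\cap Z$. Then every test world $b_{\hat Z}$ agrees with $b$ on $V'$, and $b_{\hat Z}=b_{\hat Z\setminus V'}$.

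Indeed, resets outside $V'$ do not affect $V'$, and resets inside $V'$ then assign values that are already present.

($\Rightarrow$) Take a witness with $|W|$ maximum. It satisfies (a) and (b), and it satisfies (c) by Lemma 3.2(i). Suppose that (d) fails, and let $Q$ be the first variable violating it in a topological order. Since $Q$ is binary and both $b(Q)$ and $c(Q)$ differ from $a(Q)$, we have $b(Q)=c(Q)$. The proper ancestors of $Q$ are not exposed, so $(*)$ applies to them. Hence $b_{\hat Z}(Q)=b(Q)=c(Q)$ whenever $Q\notin\hat Z$. This contradicts Lemma 3.2(ii).

($\Leftarrow$) We show that a candidate with (a)–(d) is a witness. By (c), we can rename values so that $a(Q)=0$ and $c(Q)=1$ for every binary $Q\in Z$.

Let $Q\in Z$ be regular. Let $f_Q$ be the Boolean function of its parents in $Z$ that results from $F_Q$ by substituting $x$ and $w$. We claim that $f_Q$ is monotone. This is clear if $Q$ has no parent in $Z$. Otherwise, note the following.

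- If $Q$ has no parent in $W$, then $f_Q(0,\dots,0)=0$, since $Q$ obeys its equation in $a$, where $X=x$ by AC1.
- If $Q$ has no parent in $X$, then $f_Q(1,\dots,1)=1$, since $Q$ obeys its equation in $c$.

If $Q$ has exactly one parent in $Z$, then it has at most one other parent, so at least one of the two equalities holds. Thus $f_Q$ is not the negation, and hence is monotone. If $Q$ has two parents in $Z$, then both equalities hold. Every Boolean function of two arguments with $f(0,0)=0$ and $f(1,1)=1$ is monotone. This proves the claim.

Now suppose that $\phi$ is false in a test world $\omega$. Let
$$Z'=\{Q\in Z\mid Q\text{ is marked and }\omega(Q)=a(Q)\},\qquad \omega'=b_{Z'} .$$
The worlds $\omega$ and $\omega'$ agree on $X\cup W$. We prove along a topological order that, for all $Q\in Z$,
$$\omega'(Q)=\omega(Q)\quad\text{if $Q$ is marked or }\omega(Q)\ne a(Q).\tag{2}$$
Note that (2) implies $\omega'(Q)\ge\omega(Q)$ for binary $Q\in Z$.

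If $Q$ is marked and $\omega(Q)=a(Q)$, then $Q\in Z'$ and (2) holds. So let $\omega(Q)\neq a(Q)$. Then $Q$ is reset in neither world, and obeys its equation in both. If $Q$ is irregular, then its parents are marked. By induction they agree in the two worlds, and so does $Q$. If $Q$ is regular, then its parents in $Z$ are binary, and by induction they are at least as large in $\omega'$ as in $\omega$. Monotonicity gives $\omega'(Q)\ge\omega(Q)=1$. This proves (2).

It follows that $\phi$ is false in $\omega'$. For if $\phi$ is not primitive, then all its variables are marked. If $\phi$ is $Y=y$, then $\omega(Y)\ne y=a(Y)$, so $\omega'(Y)=\omega(Y)$.

By (d), observation $(*)$ applies to the set of variables that are not exposed. Hence $\omega'$ is also obtained by resetting only the exposed members of $Z'$. These are critical, which contradicts (b). $\Box$

## B Appendix: Proofs for Section 4

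**Proof of Theorem 4.1 (continued).** We show that AC2 holds iff $\Phi$ is true.

($\Leftarrow$) Let $\alpha$ be an assignment to $A_1,\dots,A_m$ under which $\psi$ is unsatisfiable. Let $W$ consist of $C$, all roots $C_Q$ (in case (II)), and the carriers of the $A$-literals that are true under $\alpha$. Let $w$ be constantly $1$, and let $\overline x=1$.

In $c$, we have $S=2$ and all $H_j=1$. So all switches are transparent, and $G$ and all variables of $\Gamma$ have the value $1$. The value $L=1$ passes along the whole spine, and thus $c(Y)=1$.

Suppose that $Y=1$ in some test world. All actual values are $0$, so every non-root with a nonzero value obeys its equation in this world. In particular, $K=G=1$, the switch $K$ is not off, and $S\neq2$. Moreover,
$$H_j=1\ \text{ implies }\ H_0=\dots=H_j=1\ \text{ and }\ S=0.\tag{3}$$

Assume first that $K$ is active. Then $S=1$ in case (I), and $H_0\ne1$ in the other cases. By (3), no $H_j$ equals $1$, and no switch is transparent. Therefore $T_\lambda=1$ implies $I_\lambda=1$, and $B_i^-=1$ implies $B_i^+=0$. Let $\beta$ give each $B_i$ the value of $B_i^+$. Then every literal $\lambda$ with $T_\lambda=1$ is true under $(\alpha,\beta)$. Now $\psi$ is false under $(\alpha,\beta)$, the circuit $\Gamma$ is monotone, and resets only lower its values. So $R=0$, and thus $G=0$, a contradiction.

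Assume next that $K$ is transparent. Then $J=1$, and so $H_{q-1}=1$. By (3), $S=0$ and no switch is active. Consequently, whenever a spine variable other than $L$ has the value $1$, so does its predecessor. This gives $L=1$, which contradicts $S=0$.

Hence $(W,w,\overline x)$ is a witness.

($\Rightarrow$) Let $(W,w,\overline x)$ be any witness. Since $c(Y)=1$ and $b(Y)=0$, we have $\overline x=1$ and $Y\notin W$, and thus $c(K)=c(G)=1$. The only child of $X$ is $S$, so $b(S)\neq c(S)$. Hence $S\notin W$, the root $C$ is in $W$ with the value $1$, $b(S)=1$, and $c(S)=2$.

Let $r=b_{\{S\}}$, so that $r(S)=0$ and $r(Y)=0$. We say that a variable *splits* if its values in $r$ and $c$ differ. No root other than $X$ splits. Among the children of $S$, only $L$ has an equation that distinguishes $S=0$ from $S=2$. This gives:

$(\dagger)$ Every splitting variable other than $X$, $S$, and $L$ has a splitting parent other than $S$.

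Also, no splitting variable is in $W$. We proceed in four steps.

*Step 1: $L$ splits.* Apply $(\dagger)$ repeatedly, starting from $Y$. This process can end only at $L$. Hence $L\notin W$, and its equation gives $r(L)=0$, $c(L)=1$, $c(H_q)=1$, and $b(L)=1$.

*Step 2: no $H_j$ is in $W$.* Suppose otherwise. Then $H_q$ has the same value in $b$ as in $c$, namely that of the last chain variable in $W$. So $b(H_q)=1$. It follows that $b(G)=1$, either by the equation of $G$ or because $G\in W$ and $c(G)=1$. As $b(Y)=0$, we get $b(K)=0$. Since $c(K)=1$, the free switch $K$ is not in $W$, is not active in $b$, and is not off in $c$.

In case (I), this contradicts $b(S)=1$. In case (II), the root $C_K$ has the value $1$ in $c$, and hence in $b$. So in cases (II) and (III), $K$ would be active in $b$ if $H_0$ obeyed its equation. Thus $H_0\in W$. But then both children $H_0$ and $L$ of $S$ have the same values in $b$ as in $c$. This implies $b(Y)=c(Y)$, a contradiction.

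Consequently, every $H_j$ has the value $1$ in both $r$ and $c$.

*Step 3: every spine variable splits.* Each $T_\lambda$ is either in $W$ or equal to $1$ in both $r$ and $c$. So no $T_\lambda$ splits. By $(\dagger)$, neither a gate of $\Gamma$ nor $G$ splits. Since $Y$ splits, $K$ splits.

We now go backwards along the spine. If a switch or a check splits, then by $(\dagger)$ so does its predecessor, because its other parents are $S$, roots, chain variables, or variables of $\Gamma$. If $E_i$ splits, then $E_i^+$ or $E_i^-$ splits. In that case the predecessor of $E_i$ splits, and the corresponding root $A_i^+$ or $A_i^-$ has the value $1$.

So all spine variables split. A root other than $X$ with the value $1$ must be in $W$. We therefore obtain the following.

- No spine variable is in $W$.
- Every watched variable has the value $1$ in $c$. Otherwise, its check would be $0$ in both $r$ and $c$.
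- In case (II), every $C_Q$ is in $W$ with the value $1$. Otherwise, $Q$ would be off in both $r$ and $c$.
- There is an assignment $\alpha$ to $A_1,\dots,A_m$ such that the carrier of every $A$-literal true under $\alpha$ is in $W$ with the value $1$.

*Step 4: $\psi$ is unsatisfiable under $\alpha$.* Suppose that $(\alpha,\beta)$ satisfies $\psi$. Let $\omega$ be the test world that resets exactly those $B_i^+$ with $\beta(B_i)=0$. We have $\omega(S)=1$, and by Steps 2 and 3 all switches are active in $\omega$. Hence
$$\omega(K)=1,\qquad \omega(B_i^+)=\beta(B_i),\qquad \omega(B_i^-)=1-\beta(B_i).$$
Thus $\omega(I_\lambda)=1$ for every literal $\lambda$ that is true under $(\alpha,\beta)$.

Call a variable of $\Gamma$ *satisfied* if it has the value $1$ in the ordinary evaluation of $\Gamma$ on the truth values of the literals under $(\alpha,\beta)$. We prove by induction that every satisfied $Q$ with $c(Q)=1$ has $\omega(Q)=1$. This is clear if $Q\in W$. Otherwise, $Q$ obeys its equation in both $c$ and $\omega$, and there are three cases.

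- If $Q=T_\lambda$, then $\omega(I_\lambda)=1$.
- If $Q$ is a copy or an AND gate, then all its parents are satisfied and have the value $1$ in $c$. By induction, they have the value $1$ in $\omega$.
- If $Q$ is an OR gate, then one of its parents is satisfied. This parent is watched, so it has the value $1$ in $c$, and by induction in $\omega$.

The output $R$ is satisfied and watched, so $\omega(R)=1$. Then $\omega(G)=1$, whether or not $G\in W$. Hence $\omega(Y)=1$, which contradicts AC2(b). Therefore $\Phi$ is true. $\Box$

**Proof of Theorem 4.2.** (a) Let the event be $Y=y$. We may assume that AC1 holds and, by Theorem 2.1, that $X$ is a singleton. If there is no directed path from $X$ to $Y$, then there is no witness. Otherwise, since $k=1$ or $l=1$, there is a unique such path $X=P_0,\dots,P_p=Y$. For $i\ge1$, call the parents of $P_i$ other than $P_{i-1}$ its *side parents*. They are not descendants of $X$, and different $P_i$ have no side parent in common.

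In a witness, no $P_i$ is in $W$, as otherwise $b(Y)=c(Y)$. Moreover, the variables other than $X$ and its descendants have the same values in $b$ and $c$. Adding all of them to $W$ with these values preserves $c$ and creates no new test world. So it suffices to choose $\overline x$ and fixed values for the side parents.

Such a choice turns the equation of $P_i$ into a function $f_i$ of $P_{i-1}$. The value $v_i=c(P_i)$ and the set $\Delta_i$ of values of $P_i$ in the test worlds satisfy
$$(v_0,\Delta_0)=(\overline x,\{x\}),\qquad (v_i,\Delta_i)=\bigl(f_i(v_{i-1}),\ f_i(\Delta_{i-1})\cup\{a(P_i)\}\bigr).$$
The choice yields a witness iff $v_p\ne y$ and $\Delta_p=\{y\}$. This proves membership in NP.

If $k<\infty$, then there are at most $d^{k-1}$ choices for each $f_i$, and these are independent for different $i$. There are at most $d\,2^d$ pairs $(v_i,\Delta_i)$. So all attainable pairs can be computed for $i=0,\dots,p$ in polynomial time.

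(b) Let $\psi$ be a CNF formula on $A_1,\dots,A_m$. For $\mathcal M(\infty,1,0)$, take roots $X,A_1,\dots,A_m$ and let $Y=X\wedge\psi$. A satisfying assignment, taken as $w$, gives a witness for $X=0$ and $Y=0$. Conversely, in any witness $Y\notin W$ and $c(Y)=1$, so $\psi$ is satisfiable.

For $\mathcal M(2,2,0)$, let $P_0=X$ be a root. For the $j$-th clause, attach to $P_{j-1}$ a binary tree of copy gates with one leaf for each literal occurrence in the clause. From each leaf, start a path, and combine the ends of these paths into $P_j$ by a tree of two-input OR gates. Let $Y$ be the last $P_j$.

The paths consist of the following variables. For each pair of a positive occurrence $o$ and a negative occurrence $o'$ of the same atom, there is a root $A_{o,o'}$. The path of $o$ has a variable with the equation $Q\wedge A_{o,o'}$, and the path of $o'$ has one with the equation $Q\wedge\neg A_{o,o'}$. In both, $Q$ denotes the preceding variable on the path. The model is in $\mathcal M(2,2,0)$, and all actual values are $0$.

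If $\psi$ is satisfiable, fix each $A_{o,o'}$ to the value of its atom in a satisfying assignment. Then $X=1$ yields $Y=1$, while $X=0$ makes all non-roots $0$ under any resets. This is a witness.

Conversely, a witness yields a directed path from $X$ to $Y$ whose variables all differ between $b$ and $c$. It traverses the path of one occurrence in each clause. It cannot traverse both $o$ and $o'$ as above, since $A_{o,o'}$ would have to be both $1$ and $0$. So $\psi$ is satisfiable. $\Box$

## C Appendix: Proofs for Section 5

**Proof of Theorem 5.1.** Theorem 2.1 gives membership in $\Sigma_2^P$, and in NP for $t=0$. It also allows us to assume that $X$ is a singleton. Inside events, an atom $Q$ stands for $Q=1$.

*NP-hardness.* Given a formula $\psi$ on $A_1,\dots,A_m$, take only the roots $X,A_1,\dots,A_m$. Then $X=0$ is an actual cause of $\neg(X=1\wedge\psi)$ iff $\psi$ is satisfiable. This model belongs to every class.

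*Membership in NP for $k=1$.* Assume AC1, and take a witness with $|W|$ maximum. By Lemma 3.2(ii), every $Q\in Z$ has a parent, and this parent lies in $X\cup Z$. By induction, $b(Q)=a(Q)$ for all $Q\in Z$. Any candidate with this last property has $b$ as its only test world. So we can guess such a candidate and verify it in polynomial time.

*Membership in NP for $l=1$ and $t<\infty$.* The proper descendants of $X$ form a path. Take a witness with $|W|$ maximum. It has the following properties.

- All other variables except $X$ are in $W$, since they can be added as in the proof of Theorem 4.2(a).
- The set $Z$ is an initial segment of the path, since by Lemma 3.2(ii) no member of $Z$ has all its parents in $W$.
- By Lemma 3.2(i), values can be renamed so that $a(Q)=0$ and $c(Q)=1$ for all binary $Q\in Z$.
- If $Q\in Z$ and its predecessor are binary members of $Z$, then under $w$ the variable $Q$ copies its predecessor. Indeed, its equation maps $1$ to $1$, and it is not constant by Lemma 3.2(ii).

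These properties can be checked in polynomial time. For any candidate that has them, $Z$ consists of at most $t$ non-binary variables and at most $t+1$ maximal runs of binary variables. In a test world, each run has values of the form $1\cdots10\cdots0$. The same world results if, within each run, we reset only the first variable with the value $0$, if there is one. So it suffices to verify AC2(b) for $|\hat Z|\le2t+1$, which takes polynomial time.

*$\Sigma_2^P$-hardness for $\mathcal M(2,2,1)$.* Let $\Phi$ be as in (1). Take roots $X,C,A_1,\dots,A_m$, and let $S=C\cdot(1+X)$. Add a binary tree $\mathcal T$ of variables with leaves $B_1,\dots,B_n$. Its top variable has the equation $[S\ne0]$, and all its other variables copy their parents. Let $\phi$ be the negation of
$$\Bigl(S=2\wedge\bigwedge_{Q\in\mathcal T}Q=1\Bigr)\vee\Bigl(S=0\wedge\bigvee_{Q\in\mathcal T}Q=1\Bigr)\vee\bigl(S=1\wedge\psi\bigr).$$
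Then AC1 holds for $X=0$.

If $\psi$ is unsatisfiable under an assignment $\alpha$ to the $A_i$, fix $C$ to $1$ and the $A_i$ according to $\alpha$. The first disjunct holds for $X=1$. In a test world, either $S=0$ and all of $\mathcal T$ is $0$, or $S=1$ and $\psi$ is false. So we have a witness.

Conversely, in any witness $b(S)\ne c(S)$, so $S\notin W$, $b(S)=1$, and $c(S)=2$. All variables of $\mathcal T$ are then $1$ in $c$ and $0$ in $b_{\{S\}}$, so none of them is in $W$. Resetting leaves produces every assignment to the $B_i$, while $S=1$ and the $A_i$ keep their values in $b$. Hence $\Phi$ is true.

*$\Sigma_2^P$-hardness for $\mathcal M(2,1,\infty)$.* Take roots $X,C_0,\dots,C_n,A_1,\dots,A_m$ and ternary variables
$$S_0=C_0\cdot(1+X),\qquad S_i=C_i\cdot\max(1,S_{i-1})\quad(1\le i\le n).$$
Let $\psi'$ result from $\psi$ by replacing each $B_i$ by $S_i=1$. Let $\phi$ be the negation of
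$$\Bigl(\bigwedge_{i=0}^nS_i=2\Bigr)\vee\Bigl(S_0=1\wedge\Bigl(\psi'\vee\bigvee_{i=1}^nS_i=2\Bigr)\Bigr).$$
Again AC1 holds for $X=0$.

If $\psi$ is unsatisfiable under $\alpha$, fix all $C_i$ to $1$ and the $A_i$ according to $\alpha$. For $X=1$, all $S_i$ equal $2$. In a test world, none equals $2$, and $\psi'$ is false. So we have a witness.

Conversely, in any witness $b(S_0)=1$ and $c(S_0)=2$. Thus every $S_i$ equals $2$ in $c$ and differs from $2$ in $b$. So no $S_i$ is in $W$, and every $C_i$ is fixed to $1$. Resetting any subset of $\{S_1,\dots,S_n\}$ gives the value $0$ to its members and $1$ to all other $S_i$, while the $A_i$ keep their values in $b$. Hence $\Phi$ is true.

Every class outside the stated NP cases contains $\mathcal M(2,2,1)$ or $\mathcal M(2,1,\infty)$, which completes the proof. $\Box$

## References

[1] N. Alechina, J. Y. Halpern, and B. Logan. Causality, responsibility and blame in team plans. In *Proceedings AAMAS-17*, 2017. arXiv:2005.10297.

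[2] G. Aleksandrowicz, H. Chockler, J. Y. Halpern, and A. Ivrii. The computational complexity of structure-based causality. *Journal of Artificial Intelligence Research*, 58:431–451, 2017.

[3] G. Caltais, M. Lopuhaä-Zwakenberg, and M. Stoelinga. Actual causality in fault trees. arXiv:2607.01840, 2026.

[4] M. L. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In *Proceedings ITCS-16*, 2016.

[5] H. Chockler and J. Y. Halpern. Responsibility and blame: A structural-model approach. *Journal of Artificial Intelligence Research*, 22:93–115, 2004.

[6] T. Eiter and T. Lukasiewicz. Complexity results for structure-based causality. INFSYS Research Report 1843-01-01, TU Wien, 2001. Journal version in *Artificial Intelligence*, 142(1):53–89, 2002. Theorem numbers refer to the report.

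[7] T. Eiter and T. Lukasiewicz. Causes and explanations in the structural-model approach: Tractable cases. In *Proceedings UAI-02*, pages 146–153, 2002.

[8] H. N. Gabow, S. N. Maheshwari, and L. J. Osterweil. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering*, 2(3):227–231, 1976.

[9] J. Y. Halpern. A modification of the Halpern-Pearl definition of causality. In *Proceedings IJCAI-15*, 2015. arXiv:1505.00162.

[10] J. Y. Halpern and J. Pearl. Causes and explanations: A structural-model approach – Part I: Causes. In *Proceedings UAI-01*, pages 194–202, 2001.

[11] J. Y. Halpern and J. Pearl. Causes and explanations: A structural-model approach. Part I: Causes. *British Journal for the Philosophy of Science*, 56(4):843–887, 2005.

[12] J. Pearl. *Causality: Models, Reasoning, and Inference*. Cambridge University Press, 2000.

[13] L. J. Stockmeyer. The polynomial-time hierarchy. *Theoretical Computer Science*, 3:1–22, 1977.
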